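\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Greedy Selection without Independent Increments:\\ A Sharp Worst-Case Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pool of $N$ independent stochastic processes is cut down in stages, by prescribed quotas, until $m$ remain. Yang showed that keeping the current leaders is optimal when the processes are i.i.d.\ with independent increments. We remove both hypotheses. For arbitrary independent processes with nonnegative rewards, greedy selection on suitable individual scores earns more than $1/2$, and at least $1-\sqrt{2/(\pi m)}$, of the optimal expected reward. This holds for any number of stages, and even against algorithms that meet the quotas only on average. Against that larger class we determine the best possible constant for every schedule of quotas. It equals $(N+1)/(2N)$ when processes are dropped one at a time until one is left. The main step is an ordering inequality, proved with Lorentzian polynomials, which shows that identically distributed processes are the hardest case.
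\end{abstract}

\section{Related Work}

Our starting point is the theorem of Yang \cite{yang}: for i.i.d.\ processes with independent increments, retaining the largest current values at every stage maximizes the expected final value. The model is motivated by Speculative Rejection \cite{sun}, which prunes language model responses by their partial rewards. Yang points out that temporal dependence should call for rules far from greedy, and gives no guarantee in that case. We show that the greedy structure remains nearly optimal under every form of temporal dependence, once the current value is replaced by a suitable score.

Imposing capacity constraints only in expectation is a standard way to separate independent processes, and we borrow it. Brown and Smith \cite{brownsmith} and Zhang and Frazier \cite{zhangfrazier} use it to prove that index and priority policies are asymptotically optimal with many items and a fixed horizon. Their additive bounds do not give a constant ratio when one process is selected after many stages. Constant ratios are known for budgeted and irrevocable bandits \cite{guhamunagala,fariasmadan}, but there an arm can wait for its turn, whereas here a process is lost as soon as it is not retained. Epstein and Ma \cite{epsteinma} obtain the ratio $1-e^{-m}m^m/m!$ for a problem that contains the two-stage case in which nothing is observed before the first cut. Selecting a set by individual scores, in a single round, is studied by Kleinberg and Raghu \cite{kleinbergraghu}.

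Passing from an average quota to an exact one is a contention resolution problem \cite{cvz}. For one stage, Kashaev and Santiago \cite{kashaev} found the optimal constant for each $N$ and $m$. Our constant reduces to theirs for one stage and is optimal for any number of stages. The proof shows that, when we may choose an order, the i.i.d.\ case is the worst. A phenomenon of the same kind was recently established for the single-choice order-selection prophet inequality \cite{pengtang}. Our induction removes one process at a time, in the spirit of Gurvits's proof of the van der Waerden bound \cite{gurvits}. It relies on the Lorentzian polynomials of Br\"and\'en and Huh \cite{bh} (developed independently as completely log-concave polynomials by Anari, Liu, Oveis Gharan and Vinzant \cite{alov}) and on Pr\'ekopa's theorem \cite{prekopa}. The constant is evaluated with Tak\'acs's ballot theorem \cite{takacs}.

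\section{Problem Setting}

Let
\[
X_1(t),\ldots,X_N(t),\qquad t=0,1,\ldots,T,
\]
be mutually independent stochastic processes with known laws. The laws may differ, and nothing is assumed about dependence across time. Process $i$ carries a \emph{reward} $R_i\ge 0$, an integrable function of its whole path. Examples are $X_i(T)$ for a nonnegative process, or the indicator that $X_i(T)$ exceeds a threshold.

Fix times $0=t_0<t_1<\cdots<t_k=T$ and a \emph{schedule} $\bn=(n_0,\ldots,n_k)$ of integers with
\[
N=n_0>n_1>\cdots>n_k=m\ge 1 .
\]
Let $\mathcal F_{ij}$ be the $\sigma$-field generated by $X_i(t)$, $t\le t_j$.

\begin{definition}[Relaxed and Iterative Selection Algorithms]
A \emph{relaxed selection algorithm} produces sets $[N]=\Sigma_0\supseteq\Sigma_1\supseteq\cdots\supseteq\Sigma_k$ such that, for each $j\in[k]$:
\begin{itemize}
\item $\Sigma_j$ is a measurable function of the $N$ paths up to time $t_j$ and of an independent random seed;
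\item $\E|\Sigma_j|\le n_j$.
\end{itemize}
It is an \emph{iterative selection algorithm} if, in addition, $|\Sigma_j|=n_j$ always and no process is observed after it has been discarded. In both cases the payoff is
\[
\Alg(X)=\sum_{i\in\Sigma_k}R_i .
\]
\end{definition}

The algorithms of \cite{yang} are the deterministic iterative ones with $m=1$. A relaxed algorithm is more powerful, since it can save capacity on some realizations and spend it on others.

\section{Greedy Selection and Ordering}

\begin{definition}[Score-Greedy Algorithm]
A \emph{score system} is a family of real random variables $S_{ij}$, $i\in[N]$, $j\in[k]$, with $S_{ij}$ measurable with respect to $\mathcal F_{ij}$. The associated \emph{score-greedy algorithm} lets $\Sigma_j$ consist of the $n_j$ members of $\Sigma_{j-1}$ with the largest scores $S_{ij}$, breaking ties by index.
\end{definition}

A score depends only on the past of its own process. The choice $S_{ij}=X_i(t_j)$ gives the algorithm of \cite{yang}, which we call \emph{value-greedy}. Our scores are built from stopping rules and one fixed order.

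\begin{definition}[Lifetimes and Priority Scores]
A \emph{lifetime} for process $i$ is a random variable $\tau_i\in\{0,\ldots,k\}$ such that each event $\{\tau_i\ge j\}$ is determined by $\mathcal F_{ij}$ and a seed $U_i$. The seeds are uniform on $[0,1]$ and independent of each other and of the processes. Given lifetimes and a permutation $\sigma$ of $[N]$, put
\[
S_{\sigma(l),j}=(N+1-l)\,\one\{\tau_{\sigma(l)}\ge j\}.
\]
For each value of the seeds this is a score system. We write $\Alg_{\tau,\sigma}$ for the resulting algorithm.
\end{definition}

\begin{definition}[Room Probability]
A finite list of numbers in $\{0,\ldots,k\}$ \emph{leaves room} if, for every $j\in[k]$, fewer than $n_j$ of its entries are at least $j$. For laws $g_1,\ldots,g_l$ on $\{0,\ldots,k\}$, let $Q(g_1,\ldots,g_l)$ be the probability that independent samples from them leave room. Write $Q_l(g)=Q(g,\ldots,g)$ with $l$ arguments, so that $Q_0(g)=1$. Let $f_*$ be the law with $f_*(\{j,\ldots,k\})=n_j/N$ for all $j$, and set
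\[
\gamma(\bn)=\frac1N\sum_{l=0}^{N-1}Q_l(f_*).
\]
\end{definition}

The five propositions below are proved in the appendix. The first two reduce the problem to choosing $\sigma$.

\begin{proposition}[Decoupling]\label{prop:decouple}
There are lifetimes with $\sum_i\PP(\tau_i\ge j)\le n_j$ for all $j\in[k]$ such that every relaxed selection algorithm satisfies
\[
\E[\Alg(X)]\le\sum_{i=1}^N\E\big[R_i\one\{\tau_i=k\}\big].
\]
\end{proposition}

\begin{proposition}[Payoff of Priority Scores]\label{prop:priority}
Let the lifetime $\tau_i$ have law $f_i$, and let $a_i=\E[R_i\one\{\tau_i=k\}]$. For every permutation $\sigma$,
\[
\E[\Alg_{\tau,\sigma}(X)]\ge\sum_{l=1}^N a_{\sigma(l)}\,Q(f_{\sigma(1)},\ldots,f_{\sigma(l-1)}).
\]
\end{proposition}

The next statement is the core of the paper. It says that different processes, in a good order, do at least as well as $N$ copies of their average.

\begin{proposition}[Ordering Inequality]\label{prop:order}
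Let $f_1,\ldots,f_N$ be any laws on $\{0,\ldots,k\}$, with average $\bar f$, and let $a_1,\ldots,a_N\ge0$. There is a permutation $\sigma$ with
\[
\sum_{l=1}^N a_{\sigma(l)}\,Q(f_{\sigma(1)},\ldots,f_{\sigma(l-1)})\ \ge\ \Big(\frac1N\sum_{i=1}^N a_i\Big)\sum_{l=0}^{N-1}Q_l(\bar f).
\]
\end{proposition}

\begin{proposition}[Hardest Instance]\label{prop:hard}
For every schedule there are i.i.d.\ processes with $X_i(0)=0$ and independent increments such that, for the rewards $R_i=\one\{X_i(T)\ge0\}$, some relaxed algorithm has expected payoff $m$, while the best iterative algorithm has expected payoff exactly $m\gamma(\bn)$. Moreover $m\gamma(\bn)=\E[Z_k]$ for the Markov chain
\[
Z_0=N,\qquad Z_j=\min\big\{n_j,\ \mathrm{Binomial}(Z_{j-1},\,n_j/n_{j-1})\big\}.
\]
\end{proposition}

\begin{proposition}[Size of the Constant]\label{prop:constant}
Every schedule satisfies
\[
\gamma(\bn)\ge\max\Big\{\frac{N+1}{2N},\ 1-\sqrt{\frac{2}{\pi m}}\Big\}.
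\]
For $\bn=(N,N-1,\ldots,1)$ we have $\gamma(\bn)=(N+1)/(2N)$. The infimum $\gamma_m$ of $\gamma(\bn)$ over all $N$ and all schedules ending in $m$ satisfies $1-\gamma_m\sim\sqrt{2/(\pi m)}$ as $m\to\infty$.
\end{proposition}

\section{Main Result}

\begin{theorem}\label{thm:main}
Fix any schedule $\bn$.
\begin{enumerate}
\item[(i)] For arbitrary independent processes with nonnegative integrable rewards, there is a deterministic score-greedy algorithm $\Alg^*$ such that every relaxed selection algorithm, and in particular every iterative one, satisfies
\[
\E[\Alg^*(X)]\ \ge\ \gamma(\bn)\,\E[\Alg(X)]\ \ge\ \max\Big\{\frac{N+1}{2N},\ 1-\sqrt{\frac2{\pi m}}\Big\}\,\E[\Alg(X)].
\]
\item[(ii)] Suppose the processes are i.i.d.\ with $X_i(0)=0$ and independent increments, and $R_i=\varphi(X_i(T))$ with $\varphi\ge0$ nondecreasing. Then $\Alg^*$ can be taken to be value-greedy, which is also exactly optimal among iterative algorithms.
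\item[(iii)] The constant $\gamma(\bn)$ in (i) cannot be increased, even under the hypotheses of (ii) and even if $\Alg^*$ may be any iterative algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take the lifetimes of Proposition~\ref{prop:decouple}, define $f_i$ and $a_i$ as in Proposition~\ref{prop:priority}, and take $\sigma$ from Proposition~\ref{prop:order}. Since $\bar f(\{j,\ldots,k\})\le n_j/N$, the law $\bar f$ is stochastically smaller than $f_*$. A list that leaves room still does so when its entries are lowered, so $Q_l(\bar f)\ge Q_l(f_*)$. Therefore
\[
\E[\Alg_{\tau,\sigma}(X)]\ \ge\ \Big(\frac1N\sum_i a_i\Big)\sum_{l=0}^{N-1}Q_l(\bar f)\ \ge\ \gamma(\bn)\sum_i a_i\ \ge\ \gamma(\bn)\,\E[\Alg(X)].
\]
The left side is an average over the seeds $U_1,\ldots,U_N$. Fixing a value of the seeds that does at least as well as the average gives $\Alg^*$. The second inequality in (i) is Proposition~\ref{prop:constant}.

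(ii) By (i), it suffices to show that value-greedy is optimal among iterative algorithms. This is essentially the theorem of \cite{yang}, and we include a short proof covering general $\varphi$ and $m$. Define $V_j:\mathbb R^{n_j}\to[0,\infty]$ by
\[
V_k(v)=\sum_{i=1}^m\varphi(v_i),\qquad V_{j-1}(v)=\E\big[V_j\big(\mathrm{top}_{n_j}(v+\xi^{(j)})\big)\big].
\]
Here $\xi^{(j)}$ consists of $n_{j-1}$ independent copies of $X_1(t_j)-X_1(t_{j-1})$, and $\mathrm{top}_n$ lists the $n$ largest coordinates. By backward induction, each $V_j$ is symmetric and nondecreasing in every coordinate. So among all choices of $n_j$ coordinates, the largest ones maximize $V_j$. Given the past, the next increments of the survivors have the law of $\xi^{(j)}$. Hence $\E[V_j((X_i(t_j))_{i\in\Sigma_j})]$ is nonincreasing in $j$ for every iterative algorithm, and constant for value-greedy. It equals $V_0(0)$ at $j=0$ and the expected payoff at $j=k$.

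(iii) This is Proposition~\ref{prop:hard}.
\end{proof}

\section{Discussion}

Independent increments make the current value the right score and make greedy selection exactly optimal. Theorem~\ref{thm:main} shows that they are not needed for greedy selection to be good. Independence between processes suffices, and the loss stays bounded as stages are added. With one stage and $N\to\infty$, the lost fraction $1-\gamma(\bn)$ tends to $e^{-m}m^m/m!\sim1/\sqrt{2\pi m}$ \cite{kashaev}. With arbitrarily many stages, the worst loss is asymptotically just twice that.

The differences between our statement and that of \cite{yang} are forced. Appendix~\ref{app:comments} shows that value-greedy can earn an arbitrarily small fraction of the optimum, even for i.i.d.\ positive martingales. It also gives an instance in which no score system is exactly optimal, and shows that no positive ratio holds for signed rewards. For methods such as Speculative Rejection, the first example means that even an exact prediction of the expected final reward can be a poor pruning score. A good score must also reflect how much is still to be learned about a candidate, and the lifetimes do this.

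Two limitations remain. First, the scores depend on the laws of the processes. Second, $\gamma(\bn)$ is sharp against relaxed algorithms, and we do not determine the best constant against iterative algorithms alone. For $m=1$, our results place the best such constant, uniform over schedules, between $1/2$ and $7/8$.

\appendix
\section{Omitted Proofs and Comments}

\subsection{Proof for Proposition~\ref{prop:decouple}}

Let $K$ be the set of arrays $(q_{ij})_{i\in[N],j\in[k]}$ of random variables such that $q_{ij}$ is $\mathcal F_{ij}$-measurable,
\[
1\ge q_{i1}\ge\cdots\ge q_{ik}\ge0\quad\text{a.s.},\qquad \sum_i\E[q_{ij}]\le n_j .
\]
This is a nonempty, bounded, closed and convex subset of $(L^2)^{Nk}$, so it is weakly compact. The linear function $\Lambda(q)=\sum_i\E[R_iq_{ik}]$ is norm continuous on $K$ by dominated convergence. Its superlevel sets in $K$ are closed and convex, hence weakly closed. So $\Lambda$ attains its maximum at some $q^*\in K$.

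Given a relaxed algorithm, put $q_{ij}=\PP(i\in\Sigma_j\mid X_i)$. By independence, $q_{ij}$ is obtained by integrating out the other processes and the seed. It therefore depends only on the path of $X_i$ up to $t_j$. The sets are nested and meet the quotas on average, so $q\in K$. Thus $\E[\Alg(X)]=\Lambda(q)\le\Lambda(q^*)$.

Choose versions of the $q^*_{ij}$ that lie in $[0,1]$ and are nonincreasing in $j$ everywhere, and let $\tau_i=\#\{j:U_i<q^*_{ij}\}$. Then $\{\tau_i\ge j\}=\{U_i<q^*_{ij}\}$. Hence $\tau_i$ is a lifetime, $\PP(\tau_i\ge j)=\E[q^*_{ij}]$, and $\sum_i\E[R_i\one\{\tau_i=k\}]=\Lambda(q^*)$. \qed

\subsection{Proof for Proposition~\ref{prop:priority}}

Call $\sigma(1),\ldots,\sigma(l-1)$ the predecessors of $i=\sigma(l)$. We claim that
\begin{equation}\label{eq:survive}
\text{if the lifetimes of the predecessors of $i$ leave room, then $i\in\Sigma_j$ for all $j\le\tau_i$.}
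\end{equation}
Indeed, at a stage $1\le j\le\tau_i$, the only other processes with score at least $S_{ij}$ are the predecessors with lifetime at least $j$. There are fewer than $n_j$ of them, so $i\in\Sigma_{j-1}$ implies $i\in\Sigma_j$. Since rewards are nonnegative, \eqref{eq:survive} gives
\begin{equation}\label{eq:pathwise}
\Alg_{\tau,\sigma}(X)\ge\sum_{l=1}^N R_{\sigma(l)}\one\{\tau_{\sigma(l)}=k\}\,\one\{\tau_{\sigma(1)},\ldots,\tau_{\sigma(l-1)}\text{ leave room}\}.
\end{equation}
The pairs $(R_i,\tau_i)$ are independent across $i$, so taking expectations finishes the proof. \qed

\subsection{Proof for Proposition~\ref{prop:order}}

In this subsection a \emph{law} is a probability vector on $\{0,\ldots,k\}$. The function $Q$ depends only on $n_1,\ldots,n_k$. It is symmetric and affine in each argument, and it does not change when the point mass $\delta_0$ is added as an argument.

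We build the order from the front. Let $A=(h_1,\ldots,h_c)$ be an arbitrary, possibly empty, list of laws, standing for the processes already placed. Identify a law $g$ with the polynomial $g(0)+\sum_{j=1}^kg(j)z_j$, so that $\delta_0$ is the constant $1$. Define a linear functional $\br{\cdot}$ on $\mathbb R[z_1,\ldots,z_k]$ by
\[
\br{z_{j_1}\cdots z_{j_l}}=Q(A,\delta_{j_1},\ldots,\delta_{j_l}),\qquad \br{1}=Q(A).
\]
Then for all laws $g_1,\ldots,g_{l+1}$,
\begin{equation}\label{eq:mono}
\br{g_1\cdots g_l}=Q(A,g_1,\ldots,g_l)\ \ge\ \br{g_1\cdots g_lg_{l+1}}\ \ge\ 0 .
\end{equation}

A function $F\ge0$ on a convex set is \emph{log-concave} if $F(\lambda v+(1-\lambda)w)\ge F(v)^\lambda F(w)^{1-\lambda}$ for $0<\lambda<1$. We use the following published facts.
\begin{itemize}
\item[(F1)] A set $J$ of nonnegative integer vectors is \emph{M-convex} if, whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is $j$ with $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in J$. For such a set, the polynomial $\sum_{\alpha\in J}w^\alpha/\alpha!$ is Lorentzian \cite[Theorem 3.10]{bh}. Derivatives of Lorentzian polynomials in nonnegative directions are Lorentzian \cite[Corollary 2.11 and Theorem 2.25]{bh}. Lorentzian polynomials are log-concave on the nonnegative orthant \cite[Theorem 2.30]{bh}.
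\item[(F2)] Integrating a log-concave function on a Euclidean space over some of its variables gives a log-concave function of the remaining variables \cite{prekopa}.
\end{itemize}

\begin{lemma}\label{lem:logconcave}
For every $d\ge1$, the function $g\mapsto\br{g^d}$ is log-concave on the set of laws.
\end{lemma}

\begin{proof}
Let $D=c+d$. For $\alpha=(\alpha_0,\ldots,\alpha_k)\in\mathbb Z_{\ge0}^{k+1}$ write $T_s(\alpha)=\alpha_s+\cdots+\alpha_k$, and let
\[
J=\{\alpha:\ T_0(\alpha)=D,\ \ T_s(\alpha)\le n_s-1\text{ for all }s\in[k]\}.
\]
This set contains $(D,0,\ldots,0)$. To see that it is M-convex, let $\alpha,\beta\in J$ and $\alpha_i>\beta_i$. Let $j$ be the smallest index with $\alpha_j<\beta_j$, which exists because the two vectors have the same sum. If $j<i$, passing to $\alpha-e_i+e_j$ increases no $T_s$. If $j>i$, it increases $T_s$ by one exactly for $i<s\le j$. For these $s$ we have $\sum_{l<s}\alpha_l>\sum_{l<s}\beta_l$, so $T_s(\alpha)<T_s(\beta)\le n_s-1$. In both cases $\alpha-e_i+e_j\in J$.

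Let $F(w)=\sum_{\alpha\in J}w^\alpha/\alpha!$. By the multinomial formula, $D!\,F(w)$ is the sum of $w_{j_1}\cdots w_{j_D}$ over all lists $(j_1,\ldots,j_D)$ that leave room. It is thus the diagonal of the symmetric multilinear form that extends $Q$ with $D$ arguments. Differentiating in the directions $h_1,\ldots,h_c$ gives
\[
\partial_{h_1}\cdots\partial_{h_c}F(g)=\br{g^d}/d!
\]
for every law $g$. The lemma follows from (F1).
\end{proof}

The next lemma compares two amounts of lost room: $L$, for $r$ copies of an average law, and $L'$, when one law is taken out of the average and placed first.

\begin{lemma}\label{lem:key}
Let $r\ge2$, let $f$ and $y$ be laws, and let $x=(f+(r-1)y)/r$. Define
\[
L=\sum_{l=0}^{r-1}\br{1-x^l},\qquad
L'=\sum_{l=0}^{r-2}\br{1-fy^l},\qquad
M=\sum_{l=0}^{r-2}(r-1-l)\br{x^l(1-y)}.
\]
These numbers are nonnegative, and $L'M\le L^2$.
\end{lemma}

\begin{proof}
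Nonnegativity follows from \eqref{eq:mono}. We may assume $M>0$, and then $\br1>0$. We will express $L'M-L^2$ as the Hessian determinant of a log-concave function.

Telescoping each $1-x^l$ gives
\begin{equation}\label{eq:L}
L=\sum_{l=0}^{r-2}(r-1-l)\br{x^l(1-x)} .
\end{equation}
Consider the polynomial in two real variables
\[
G(u,t)=\big\langle\big(1-t+ux+(t-u)y\big)^{r-1}\big\rangle .
\]
On the triangle $0\le u\le t\le1$, the inner expression is a law that depends affinely on $(u,t)$. So $G$ is log-concave there by Lemma~\ref{lem:logconcave}. Write $G_1$ and $G_2$ for its partial derivatives in the first and second variable. The beta integral gives, for every $d\ge0$, the polynomial identities
\[
\int_0^1(1-t+tg)^d\,dt=\frac{\sum_{l=0}^dg^l}{d+1},\qquad
\int_0^1(1-t)(1-t+tg)^d\,dt=\frac{\sum_{l=0}^d(d+1-l)g^l}{(d+1)(d+2)} .
\]
The second identity, with $g=x$ and $d=r-2$, together with \eqref{eq:L}, yields
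\begin{equation}\label{eq:diag}
-r\int_0^1(1-t)G_2(t,t)\,dt=M,\qquad -r\int_0^1(1-t)G_1(t,t)\,dt=L-M .
\end{equation}
The first identity and the relation $f=y+r(x-y)$ yield
\begin{align*}
r\int_0^1G(t,t)\,dt&=\sum_{l=0}^{r-1}\br{x^l}=r\br1-L,\\
r\int_0^1(G+G_1)(0,t)\,dt&=\sum_{l=0}^{r-1}\br{y^l}+r\sum_{l=0}^{r-2}\br{(x-y)y^l}
=\br1+\sum_{l=0}^{r-2}\br{fy^l}=r\br1-L' .
\end{align*}
Since $(1-u)G_{11}=\partial_u\big(G+(1-u)G_1\big)$, these formulas combine to give
\begin{equation}\label{eq:area}
\begin{split}
r\int_0^1\!\!\int_0^t(1-u)G_{11}(u,t)\,du\,dt
&=(r\br1-L)-(L-M)-(r\br1-L')\\
&=L'+M-2L .
\end{split}
\end{equation}

Now define the polynomial
\[
\Phi(p,s)=r\int_0^{1-s}(1-u)\int_{u+s}^1G(u+p,t)\,dt\,du .
\]
On the convex set $\{(p,s,u,t):0\le p\le s,\ u\ge0,\ u+s\le t\le1\}$, the point $(u+p,t)$ lies in the triangle and $1-u\ge0$. So $(1-u)G(u+p,t)$, extended by zero outside this set, is log-concave in all four variables. By (F2), $\Phi$ is log-concave on the open wedge $0<p<s<1$.

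We have $\Phi(0,0)>0$, because $G\ge0$ on the triangle and $G(0,0)=\br1>0$. Hence $\log\Phi$ is smooth near the origin. Its Hessian is negative semidefinite at nearby points of the wedge, and by continuity also at the origin. This means that
\[
\nabla^2\Phi\preceq\nabla\Phi\,\nabla\Phi^{\top}/\Phi\qquad\text{at }(0,0).
\]
Testing on a nonzero vector orthogonal to $\nabla\Phi(0,0)$ shows that $\nabla^2\Phi(0,0)$ is not positive definite.

It remains to compute this matrix. We have
\[
\partial_s\Phi(p,s)=-r\int_0^{1-s}(1-u)\,G(u+p,u+s)\,du .
\]
A second differentiation in $s$ produces the boundary term $rs\,G(1-s+p,1)$, which vanishes at $s=0$. So \eqref{eq:diag} and \eqref{eq:area} give
\[
\nabla^2\Phi(0,0)=\begin{pmatrix}L'+M-2L&L-M\\ L-M&M\end{pmatrix},\qquad
\det\nabla^2\Phi(0,0)=L'M-L^2 .
\]
Since $M>0$ and the matrix is not positive definite, its determinant is at most zero.
\end{proof}

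We now prove the following statement by induction on $r$. \emph{For every list $A$, all laws $f_1,\ldots,f_r$ with average $x$, and all $a_1,\ldots,a_r\ge0$ with average $\bar a$, there is a permutation $\sigma$ of $[r]$ with}
\begin{equation}\label{eq:induction}
\sum_{l=1}^ra_{\sigma(l)}\br{f_{\sigma(1)}\cdots f_{\sigma(l-1)}}\ \ge\ \bar a\sum_{l=0}^{r-1}\br{x^l}.
\end{equation}
The proposition is the case where $r=N$ and $A$ is empty.

For $r=1$ both sides are equal. Let $r\ge2$, and let
\[
y_i=\frac1{r-1}\sum_{l\ne i}f_l,\qquad b_i=\frac1{r-1}\sum_{l\ne i}a_l .
\]
Let $L$, $L_i'$ and $M_i$ be the quantities of Lemma~\ref{lem:key} for the pair $(f_i,y_i)$. The number $L$ does not depend on $i$, and the right side of \eqref{eq:induction} equals $r\bar a\br1-\bar aL$.

Place $i$ first, and order the other indices by the induction hypothesis for the list $(A,f_i)$. The left side of \eqref{eq:induction} is then at least
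\[
a_i\br1+b_i\sum_{l=0}^{r-2}\br{f_iy_i^l}=r\bar a\br1-b_iL_i' .
\]
So it suffices to find $i$ with $b_iL'_i\le\bar aL$.

Suppose that $L>0$. The $y_i$ average to $x$, so $\sum_iM_i=rL$ by \eqref{eq:L}. Also $\sum_ib_i=r\bar a$. All these terms are nonnegative, so some $i$ has $M_i>0$ and $b_i/M_i\le\bar a/L$. For this $i$, Lemma~\ref{lem:key} gives
\[
b_iL_i'\le b_iL^2/M_i\le\bar aL .
\]
Suppose instead that $L=0$. Then $\br{x^l}=\br1$ for all $l\le r-1$. Expanding $x^l$ and using \eqref{eq:mono}, we see that every product of at most $r-1$ of the laws $f_1,\ldots,f_r$, with repetitions allowed, has value $\br1$. Hence $L_i'=0$ for every $i$, and any $i$ will do. \qed

\subsection{Proof for Proposition~\ref{prop:hard}}

Let each process start at $0$ and move only at the times $t_1,\ldots,t_k$. At time $t_j$ its increment is $0$ with probability $n_j/n_{j-1}$ and $-1$ otherwise, independently of everything else. Then $\PP(X_i(t_j)=0)=n_j/N$. The sets $\Sigma_j=\{i:X_i(t_j)=0\}$ form a relaxed algorithm with expected payoff $m$. The lifetimes $\tau_i=\#\{j\in[k]:X_i(t_j)=0\}$ have law $f_*$, and $R_i=\one\{\tau_i=k\}$.

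For an iterative algorithm, let $W_j$ count the members of $\Sigma_j$ that are at $0$ at time $t_j$. The payoff is $W_k$. Given the past, the number $B_j$ of members of $\Sigma_{j-1}$ at $0$ at time $t_j$ is $\mathrm{Binomial}(W_{j-1},n_j/n_{j-1})$, and $W_j\le\min\{n_j,B_j\}$. Binomial laws increase stochastically with the number of trials. So, by induction, $W_j$ is stochastically at most $Z_j$. The algorithm $\Alg_{\tau,\mathrm{id}}$ always has $W_j=\min\{n_j,B_j\}$. It is therefore optimal, with expected payoff $\E[Z_k]$.

Finally, we show that \eqref{eq:pathwise} is an equality for $\Alg_{\tau,\mathrm{id}}$. Suppose $\tau_1,\ldots,\tau_{i-1}$ do not leave room, and let $h<i$ be least such that $\tau_1,\ldots,\tau_h$ do not. For some $j$, at least $n_j$ of these $h$ lifetimes are at least $j$. By the minimality of $h$ and \eqref{eq:survive}, all the corresponding processes lie in $\Sigma_j$. They fill it, so $i\notin\Sigma_k$. As $R_i=0$ unless $\tau_i=k$, equality holds in \eqref{eq:pathwise}. Taking expectations,
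\[
\E[Z_k]=\frac mN\sum_{l=0}^{N-1}Q_l(f_*)=m\gamma(\bn),
\]
as claimed. \qed

\subsection{Proof for Proposition~\ref{prop:constant}}

We use the ballot theorem \cite{takacs}: if $\nu_1,\ldots,\nu_N$ are exchangeable nonnegative integer random variables with fixed sum $l$, then
\[
\PP(\nu_1+\cdots+\nu_n<n\text{ for all }n\in[N])=(1-l/N)^+ .
\]

\paragraph{The bound in terms of $N$.}
If $Y$ is uniform on $[N]$, then $\#\{j\in[k]:Y\le n_j\}$ has law $f_*$. Draw $l<N$ independent uniform points from $[N]$, and let $C(n)$ count those that are at most $n$. Then
\begin{equation}\label{eq:counts}
Q_l(f_*)=\PP\big(C(n_j)<n_j\text{ for all }j\in[k]\big)\ \ge\ \PP\big(C(n)<n\text{ for all }n\in[N]\big)=1-\frac lN .
\end{equation}
Averaging over $l=0,\ldots,N-1$ gives $\gamma(\bn)\ge(N+1)/(2N)$. For $\bn=(N,N-1,\ldots,1)$ the two events coincide, because $C(N)=l<N$.

\paragraph{The bound in terms of $m$.}
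Fix $n_1,\ldots,n_k$. Apply Proposition~\ref{prop:order} to $N+1$ laws: $N$ copies of $f_*$ with weight $1$, and $\delta_0$ with weight $0$. For every order, the left side is $N\gamma(N,n_1,\ldots,n_k)$. The right side is $N\gamma(N+1,n_1,\ldots,n_k)$. So $\gamma$ is nonincreasing in $N$.

Let $\Pi$ be a Poisson process of rate one. For $l=\lfloor sN\rfloor$ and $N\to\infty$, the vector $(C(n_j))_{j\in[k]}$ converges in law to $(\Pi(sn_j))_{j\in[k]}$. By the first equality in \eqref{eq:counts} and bounded convergence, $\gamma$ decreases to
\[
\int_0^1\PP\big(\Pi(sn_j)<n_j\text{ for all }j\in[k]\big)\,ds .
\]
Adding quotas can only lower this integral. Taking the infimum over all finite sets of quotas with minimum $m$, we get
\[
1-\gamma_m=\int_0^1\PP\big(\Pi(sn)\ge n\text{ for some integer }n\ge m\big)\,ds .
\]

Fix $0<s<1$. The ballot theorem, applied conditionally on $\Pi(sN)$, gives
\[
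\PP\big(\Pi(sn)<n\text{ for all integers }n\ge1\big)=\lim_{N\to\infty}\E\big[(1-\Pi(sN)/N)^+\big]=1-s .
\]
By the strong law there is a largest integer $n\ge0$ with $\Pi(sn)\ge n$. It satisfies $\Pi(sn)=n$, since $\Pi(sn)\le\Pi(s(n+1))\le n$. By independence of increments, it equals a given $n$ with probability $(1-s)\,\PP(\Pi(sn)=n)$. Put $p_n=e^{-n}n^n/n!$ and $w(s)=se^{1-s}$. Then
\[
1-\gamma_m=\sum_{n\ge m}p_n\int_0^1(1-s)\,w(s)^n\,ds=\sum_{n\ge m}\frac{p_n}{n}\Big(1-\int_0^1w(s)^n\,ds\Big),
\]
where we used $s\,(w^n)'=n(1-s)w^n$ and integrated by parts.

We have $w(s)\ge s$ on $[0,1]$, and $p_n\le(2\pi n)^{-1/2}$ by Stirling's bound. Therefore
\[
1-\gamma_m\le\frac1{\sqrt{2\pi}}\sum_{n\ge m}\frac1{(n+1)\sqrt n}
\le\frac2{\sqrt{2\pi}}\sum_{n\ge m}\Big(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Big)=\sqrt{\frac2{\pi m}} .
\]
Finally, $w<1$ on $[0,1)$, so $\int_0^1w^n\to0$. The $n$-th term of the exact series is thus asymptotic to $(2\pi)^{-1/2}n^{-3/2}$, which gives $1-\gamma_m\sim\sqrt{2/(\pi m)}$. \qed

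\subsection{Comments on the Form of Theorem~\ref{thm:main}}\label{app:comments}

Both examples have two stages, at times $1$ and $2$. A \emph{lottery with mean $c$} pays $c/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise, and its outcome is revealed at time $2$.

\paragraph{The current value can be a poor score.}
Take the schedule $(N,n,1)$ and $R_i=X_i(2)$. Each process starts at $1+\varepsilon/2$ and moves at time $1$ to $1+\varepsilon$ or to $1$, with equal probability. From $1+\varepsilon$ it stays put. From $1$ it moves to the outcome of a lottery with mean $1$. These are i.i.d.\ nonnegative martingales, and adding $\varepsilon$ to all values makes them positive without changing the limits below as $\varepsilon\to0$.

As $N\to\infty$, the expected payoff of value-greedy tends to $1+\varepsilon$. The expected payoff from retaining $n$ lotteries tends to $(1-(1-\varepsilon)^n)/\varepsilon$. As $\varepsilon\to0$, the ratio of the two tends to $1/n$.

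\paragraph{Exact optimality and signed rewards are out of reach.}
Take the schedule $(3,2,1)$. Process $2$ pays $2$ surely, process $3$ is a lottery with mean $1$, and both are deterministic up to time $1$. Process $1$ reveals a fair coin at time $1$. On heads it is a lottery with mean $2$, and on tails it pays $3$ surely. As $\varepsilon\to0$, the expected maximum reward of each pair tends to the following values.
\[
\begin{array}{c|ccc}
&\{1,2\}&\{1,3\}&\{2,3\}\\\hline
\text{heads}&4&3&3\\
\text{tails}&3&4&3
\end{array}
\]
The best iterative algorithm earns $4+o(1)$. A score-greedy algorithm ranks processes $2$ and $3$ at time $1$ in an order that does not depend on the coin. It cannot retain $\{1,2\}$ on heads and $\{1,3\}$ on tails, so it earns at most $7/2+o(1)$. Hence no ratio above $7/8$ can be guaranteed against iterative algorithms.

Now subtract $15/4$ from every reward. For small $\varepsilon$ the optimum is still positive, while every score-greedy algorithm has negative expected payoff. So the assumption $R_i\ge0$ cannot be dropped.

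\end{document}
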